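# On Sharp Thresholds for Dimension Reduction in ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brinkman and Charikar proved that some $n$-point subsets of $\ell_1$ need $n^{\Omega(1/D^2)}$ dimensions to embed into $\ell_1$ with constant distortion $D$. We show that this happens even for point sets that are bi-Lipschitz equivalent to subsets of the plane. For every $D_0>1$ we give an explicit family of sets in $\ell_1$ that embed into $\ell_1^2$ with distortion $D_0$, yet need $n^{\Omega(1)}$ dimensions for every fixed distortion $D<D_0$, and $n^{\Omega(1/D^2)}$ dimensions for fixed $D\le D_0/2$. The construction also works with the Euclidean plane in place of $\ell_1^2$.

We then show that such thresholds are hard to locate. Assume the Exponential Time Hypothesis. For every fixed $D>1$ there are $D'>D$ and $c>0$ such that no polynomial-time algorithm distinguishes subsets of $\ell_1$ that embed in $O(\log\log n)$ dimensions with distortion $D$ from those that need $n^{c/\log\log n}$ dimensions for distortion $D'$.

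**Key Words and Phrases:** Metric spaces, embedding, dimension reduction, hardness of approximation

## 1. Introduction

A map $f$ from a metric space $(X,\rho)$ into a normed space has *distortion at most $D$* if, after rescaling,
$$\rho(x,y)/D\le\|f(x)-f(y)\|\le\rho(x,y)\qquad\text{for all }x,y\in X.$$
We always use this scaling. For a finite set $X\subset\ell_1$, let $\dim_D(X)$ be the least $d$ such that $X$ embeds into $\ell_1^d$ with distortion at most $D$.

In Euclidean space, $O(\varepsilon^{-2}\log n)$ dimensions suffice for $n$ points and distortion $1+\varepsilon$ [Johnson and Lindenstrauss 1984]. Brinkman and Charikar [2005] ruled out such a theorem for $\ell_1$ by constructing sets with $\dim_D(X)=n^{\Omega(1/D^2)}$. Their sets need polynomial dimension at *every* constant distortion. This leaves open whether the obstruction is confined to sets that are far from anything low-dimensional. If $X\subset\ell_1$ embeds in few dimensions with some constant distortion, can the distortion be lowered at a moderate cost in dimension?

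For linear subspaces it can. Every $k$-dimensional subspace of $L_1$ embeds with distortion $1+\varepsilon$ in $O_\varepsilon(k\log k)$ dimensions [Talagrand 1990], and in fact in $O_\varepsilon(k)$ dimensions [Reis and Rothvoss 2026]. We show that the metric analogue fails already for $k=2$. Any fixed improvement in distortion can cost polynomially many dimensions.

*Known Results on Dimension Reduction.* Lee and Naor [2004] and Regev [2013] gave short proofs of the Brinkman–Charikar bound. For distortion $1+\varepsilon$, Andoni et al. [2011] proved a lower bound of $n^{1-O(1/\log(1/\varepsilon))}$, and Newman and Rabinovich [2013] proved an upper bound of $O(n/\varepsilon^2)$. Brinkman et al. [2007] showed that the exponent $1/D^2$ has the right order for series-parallel metrics.

Several papers have made the hard instances tamer. Lee et al. [2005] obtained the bound $n^{\Omega(1/D^2)}$ for doubling sets. Naor and Young [2022] found doubling subsets of $\ell_1$ that embed into $\ell_4$ with bounded distortion and still resist dimension reduction. All of these hard families have unbounded Euclidean distortion, so none embeds in bounded dimension with bounded distortion. For $1<p<\infty$ there are no polynomial lower bounds, since $n^{o(1)}$ dimensions suffice in $\ell_p$ at every fixed distortion greater than $1$ [OpenAI 2026].

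On the computational side, recognizing $\ell_1$ metrics is NP-hard [Avis and Deza 1991]. So is approximating the least distortion of an embedding into a fixed dimension [Matoušek and Sidiropoulos 2010]. We know of no earlier superpolylogarithmic hardness of approximation for $\dim_D(X)$ when $D>1$ is fixed and $X$ is given by its coordinates in $\ell_1$.

*Our Results.* Let $E$ be any two-dimensional normed space and let $D_0>1$. Theorem 2.1 gives arbitrarily large sets $X\subset\ell_1$ that embed into $E$ with distortion $D_0$ and satisfy $\dim_D(X)=n^{\Omega(1)}$ for every fixed $D<D_0$. In particular:

* For $E=\ell_1^2$, having $n^{o(1)}$ dimensions instead of two improves the distortion by only $o(1)$.
* For fixed $D\le D_0/2$, the full Brinkman–Charikar bound $n^{\Omega(1/D^2)}$ holds.
* For fixed $0<\varepsilon\le1$, a subset of $\ell_1$ can embed into the Euclidean plane with distortion $1+\varepsilon$ and still need $n^{\Omega(\varepsilon^2)}$ dimensions of $\ell_1$ for distortion $1+\varepsilon/2$.

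Our second result, Theorem 3.1, encodes satisfiability in the position of such a threshold. Under the Exponential Time Hypothesis, it implies that for each fixed $D>1$ there is $c>0$ for which $\dim_D(X)$ cannot be approximated within a factor $n^{c/\log\log n}$ in polynomial time. This remains true if the distortion may be exceeded by a sufficiently small constant factor.

These results strengthen the Brinkman–Charikar theorem by restricting the instances and by adding computational hardness. They do not improve its worst-case exponent $1/D^2$.

*Organization.* Section 1.1 gives the one property of low-dimensional $\ell_1$ that our lower bounds use, and Section 1.2 outlines the proofs. Section 2 constructs the threshold examples, Section 3 proves the hardness result, and Section 4 lists open problems.

### 1.1. Bending as a Proxy for Dimension

Let $g:\{0,1,\dots,2^k\}\to\ell_1^d$ be a path. A *dyadic interval* is an interval $I=[s_0,s_1]\subset[0,2^k]$ whose length $|I|$ is a power of two dividing $s_0$. If $|I|\ge2$ and $\bar s$ is its midpoint, the *bend* of $g$ on $I$ is
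$$\beta_g(I)=\frac{\|g(s_0)+g(s_1)-2g(\bar s)\|_1}{|I|}.$$

The next lemma is the argument of Lee and Naor [2004] applied to a single path. The underlying martingale inequality goes back to Pisier [1975].

**Lemma 1.1.** *If $g$ is $\Lambda$-Lipschitz, then*
$$\sum_{i=1}^k\ \operatorname*{avg}_{|I|=2^i}\beta_g(I)^2\le 2e\Lambda^2\ln(d+1).$$

*Proof.* Let $p=1+1/(2\ln(d+1))\in(1,2]$. For $y\in\mathbb R^d$, Hölder's inequality gives $\|y\|_p\le\|y\|_1\le\sqrt e\,\|y\|_p$. We use the uniform convexity inequality [Ball et al. 1994]
$$\tfrac12\left(\|v+y\|_p^2+\|v-y\|_p^2\right)\ge\|v\|_p^2+(p-1)\|y\|_p^2 .$$

Let $v_I=(g(s_1)-g(s_0))/|I|$ be the slope of $g$ on $I$. The slopes on the two halves of $I$ are $v_I\pm y_I$, where $\|y_I\|_1=\beta_g(I)$. Writing $\Phi_i=\operatorname{avg}_{|I|=2^i}\|v_I\|_p^2$, we get
$$\Phi_{i-1}\ge\Phi_i+\frac{p-1}{e}\operatorname*{avg}_{|I|=2^i}\beta_g(I)^2 .$$
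Sum over $i$ and use $\Phi_0\le\Lambda^2$. □

### 1.2. Proof Overview

Our point sets are unions of long geodesic paths. At each of many scales, a path has a partner that runs alongside it. The distance between the two oscillates by a factor close to $D_0$. Unlike the paths of the diamond graph used by Brinkman and Charikar, they never meet.

Because they never meet, we can draw all the paths as parallel segments in the plane. This suppresses the oscillation and costs distortion $D_0$. The cost is paid once, however many scales there are.

An embedding with smaller distortion has to reproduce part of the oscillation. The distance between two affinely moving points in a normed space is a convex function of time, so one of the two partners must bend. A typical path therefore bends at $\Omega(\log n)$ scales, and Lemma 1.1 forces polynomial dimension.

For the hardness result, we replace the pair of partners by a bundle of paths whose cross-section cycles through several $\ell_1$ metrics. A low-dimensional embedding makes some bundle nearly parallel. Its cross-section is then a *single* $\ell_1$ metric that approximates all of the given ones. Deciding whether such a metric exists is NP-hard.

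## 2. Two-Dimensional Sets Can Require High ℓ₁ Dimension

**Theorem 2.1.** *Let $E$ be a two-dimensional real normed space, let $D_0>1$, and let $L\ge1$ be an integer. There is a set $X$ of $n=2^L(4^L+1)$ points in $\ell_1$ with the following properties.*

*(a) $X$ embeds into $E$ with distortion at most $D_0$.*

*(b) Let $1\le D<D_0$, let $\gamma=1/D-1/D_0$, and let $B$ be the least positive integer with $4^{B-1}\ge(D-1)/(D_0-D)$. Then*
$$\dim_D(X)\ge\exp\left(\frac{\gamma^2}{22}\left\lfloor\frac LB\right\rfloor\right)-1 .$$

For fixed $D$ and $D_0$, the bound is $n^{\Omega(\gamma^2/B)}$ as $n\to\infty$. We have $B=1$ whenever $D\le(1+D_0)/2$, and $\gamma\ge1/(2D)$ whenever $D\le D_0/2$. This gives the three consequences listed in the introduction.

### 2.1. The Point Set

Put $\ell_j=4^{L-j+1}$ for $1\le j\le L$. For $\pi\in\{0,1\}^L$ and $s\in\{0,\dots,4^L\}$, define
$$\operatorname{mask}(\pi)=\sum_j\pi_j\ell_j/2,\qquad A(s,\pi)=\{\,i\oplus\operatorname{mask}(\pi):0\le i<s\,\},$$
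where $\oplus$ is bitwise exclusive or. For fixed $\pi$ these sets increase with $s$, and $|A(s,\pi)|=s$.

**Claim 1.** *Suppose that $\pi$ and $\pi'$ first differ in position $j$.*

*(i) If $\ell_j$ divides $s$, then $A(s,\pi)=A(s,\pi')$.*

*(ii) If $s\equiv\ell_j/2\pmod{\ell_j}$, then $|A(s,\pi)\triangle A(s,\pi')|=\ell_j$.*

*(iii) For all $s,s'$, we have $|A(s,\pi)\triangle A(s',\pi')|\le\max(\ell_j,|s-s'|)$.*

*Proof.* Divide $\{0,\dots,4^L-1\}$ into consecutive blocks of length $\ell_j$. The leading bit of $\operatorname{mask}(\pi)\oplus\operatorname{mask}(\pi')$ has value $\ell_j/2$. Exclusive or with this number therefore preserves each block and exchanges its two halves. This proves (i) and (ii).

If a multiple of $\ell_j$ lies between $s$ and $s'$, inclusive, then (i) shows that the two sets in (iii) are nested. Their symmetric difference then has size $|s-s'|$. Otherwise both sets lie between $A(s_0,\pi)$ and $A(s_0+\ell_j,\pi)$ for some multiple $s_0$ of $\ell_j$. □

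Choose an Auerbach basis of $E$, that is, unit vectors $e_1,e_2$ with $\|t_1e_1+t_2e_2\|_E\ge\max(|t_1|,|t_2|)$. For $\ell_1^2$ and $\ell_2^2$ the standard basis will do. Set
$$\tau=\frac1{D_0-1},\qquad u(\pi)=\frac32\sum_j\pi_j\ell_j,\qquad P(s,\pi)=\tau\,\bigl(s\,e_1+u(\pi)\,e_2\bigr).$$
Let $X$ consist of all pairs $(s,\pi)$, with the distance
$$\rho\bigl((s,\pi),(s',\pi')\bigr)=|A(s,\pi)\triangle A(s',\pi')|+\|P(s,\pi)-P(s',\pi')\|_E. \tag{1}$$

For $E=\ell_1^2$, this is the explicit set of vectors $(\mathbf 1_{A(s,\pi)},P(s,\pi))$ in $\ell_1^{4^L+2}$. In general, every two-dimensional normed space embeds isometrically into $L_1$ [Lindenstrauss 1964], and finite subsets of $L_1$ embed isometrically into $\ell_1$ [Deza and Laurent 1997]. So (1) is always an $\ell_1$ metric.

### 2.2. Proof of Theorem 2.1

*Part (a).* If $\pi$ and $\pi'$ first differ in position $j$, then
$$|u(\pi)-u(\pi')|\ge\frac32\Bigl(\ell_j-\sum_{i>j}\ell_i\Bigr)\ge\ell_j .$$
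The second term of (1) is therefore at least $\tau\max(\ell_j,|s-s'|)$. By Claim 1(iii), it is at least $\tau$ times the first term. The same conclusion holds when $\pi=\pi'$. Hence $P$ has distortion at most $1+1/\tau=D_0$.

*Part (b).* Let $f:X\to\ell_1^d$ have distortion at most $D$. Each path $g_\pi(s)=f(s,\pi)$ is $(1+\tau)$-Lipschitz.

Let $q=\lfloor L/B\rfloor$. Let $\Pi$ be the set of strings obtained by concatenating $q$ words from $\{01^{B-1},10^{B-1}\}$ and padding with zeros to length $L$. Fix $i\le q$, and put $j=(i-1)B+1$ and $\ell=\ell_j$. Pair each $\pi\in\Pi$ with the string $\pi'$ obtained by changing its $i$th word. These strings first differ in position $j$, and
$$|u(\pi)-u(\pi')|=\frac32\,\ell\Bigl(1-\sum_{k=1}^{B-1}4^{-k}\Bigr)=(1+2\cdot4^{-B})\,\ell .$$

Write $\tau'=(1+2\cdot4^{-B})\tau$ and $h=g_\pi-g_{\pi'}$. Let $I=[s_0,s_1]$ be a dyadic interval of length $\ell$ with midpoint $\bar s$. By Claim 1(i) and (ii),
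$$\|h(s_0)\|_1,\ \|h(s_1)\|_1\le\tau'\ell,\qquad\|h(\bar s)\|_1\ge(1+\tau')\ell/D .$$
The triangle inequality and the identity $\tau/(1+\tau)=1/D_0$ give
$$\frac{\beta_{g_\pi}(I)+\beta_{g_{\pi'}}(I)}2\ \ge\ \frac{1+\tau'}D-\tau'
=(1+\tau)\,\frac{(D_0-D)-2\cdot4^{-B}(D-1)}{DD_0}\ \ge\ (1+\tau)\frac\gamma2 .$$
The last step uses the definition of $B$.

By convexity, the average of $\beta_{g_\pi}(I)^2$ over $\pi\in\Pi$ is at least $(1+\tau)^2\gamma^2/4$. This holds for all dyadic intervals of $q$ different lengths. Averaging Lemma 1.1 over $\Pi$ yields
$$q\gamma^2/4\le2e\ln(d+1).$$
Since $8e<22$, the theorem follows. □

### 2.3. The Exponent for This Point Set

When $E=\ell_1^2$ and $D_0\ge2$, the exponent in Theorem 2.1 is optimal for $X$ up to a factor $O(B)$. To see this we use two published results.

* The Brinkman–Charikar point set of order $k$ is within distortion $2$ of the diamond graph of order $k$, a series-parallel graph with $O(4^k)$ vertices [Brinkman and Charikar 2005, Section 3.1].
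* For every fixed $R$ above an absolute constant, $N$-point series-parallel metrics embed with distortion $R$ into $\ell_1$ of dimension $N^{O(1/R^2)}$ [Brinkman et al. 2007].

**Proposition 2.2.** *Let $E=\ell_1^2$, and fix $D_0\ge2$ and $1\le D<D_0$. As $n\to\infty$, the set of Theorem 2.1 satisfies $\dim_D(X)\le n^{O(\gamma^2)}$.*

*Proof.* The Brinkman–Charikar set is built by repeatedly splitting every coordinate in two and letting a path switch on the two halves in either order. The vectors $\mathbf 1_{A(s,\pi)}$ arise in this way after $2L$ rounds, with the bits of $\operatorname{mask}(\pi)$ specifying the orders. So the first term of (1) embeds with distortion $R$ in $n^{O(1/R^2)}$ dimensions, for every sufficiently large fixed $R$.

Append the two coordinates of $P$. The second term of (1) is at least $\rho/D_0$, so the combined map is nonexpansive and retains at least a fraction $1/D_0+(1-1/D_0)/R$ of every distance. Take $R=(1-1/D_0)/\gamma\ge1/(2\gamma)$. If this $R$ is too small for the cited theorem, then $\gamma=\Omega(1)$ and the original coordinates suffice. □

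## 3. The Required Dimension Is Hard to Approximate

**Theorem 3.1.** *For every fixed $D>1$ there are constants $D'>D$ and $c,C>0$ with the following property. Given a 3SAT formula of size $M\ge2$ and an integer $L\ge1$, one can construct in time $M^{O(L)}$ a set $X\subset\ell_1$ of $n$ points with rational coordinates, where $2^L\le n\le M^{CL}$, such that:*

* *if the formula is satisfiable, then $\dim_D(X)\le C\log M$;*
* *otherwise, $\dim_{D'}(X)\ge2^{cL}-1$.*

**Corollary 3.2.** *Assume that for some $\eta>0$, 3SAT cannot be solved in time $2^{O(M^\eta)}$. (This follows from the Exponential Time Hypothesis.) For every fixed $D>1$ there are $D'>D$ and $c',C'>0$ such that no polynomial-time algorithm, given $n$ points $X\subset\ell_1$, distinguishes*
$$\dim_D(X)\le C'\log\log n\qquad\text{from}\qquad\dim_{D'}(X)\ge n^{c'/\log\log n}.$$

*Proof.* Take $L=\lceil M^{\eta/2}\rceil$. Since $n\ge2^L$, we have $\log M=O(\log\log n)$. Since $n\le M^{CL}$, it follows that $L=\Omega(\log n/\log\log n)$. A distinguishing algorithm would decide 3SAT in time $M^{O(L)}=2^{o(M^\eta)}$. □

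### 3.1. Bundles with Prescribed Cross-Sections

Let $V$ be a finite set, $T$ a power of two, and $\Omega$ a finite set with the uniform distribution. Suppose that for each $0\le t<T$ and $u\in V$ we are given a bit $p_{t,u}:\Omega\to\{0,1\}$ of mean $1/2$. Define
$$\delta_t(u,v)=\Pr[p_{t,u}\ne p_{t,v}],\qquad\delta^-=\min_t\delta_t,\qquad\delta^+=\max_t\delta_t .$$

Fix a power of two $Q\ge\max(T,4)$ and an integer $K\ge2$. Put $\kappa=4/Q$, and $r_j=Q^{L-j}$ for $1\le j\le L$. For $\theta\in\mathbb Z$, let $t_j(\theta)=\lfloor\theta/r_j\rfloor\bmod T$.

We construct one path for each $\pi\in V^L$. The coordinates are indexed by pairs $(\theta,\omega)\in\mathbb Z\times\Omega^L$. Path $\pi$ switches on coordinate $(\theta,\omega)$ just after time
$$W_\pi(\theta,\omega)=\theta+\sum_{j=1}^L r_j\,p_{t_j(\theta),\pi_j}(\omega_j).$$
That is, for $s\in\{0,\dots,Q^L\}$ we set
$$x(s,\pi)_{\theta,\omega}=|\Omega|^{-L}\,\mathbf 1[W_\pi(\theta,\omega)<s].$$
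Coordinates with $|\theta|>Q^L$ are the same for all points and can be discarded. The point set is
$$X=\bigl\{\,(x(s,\pi),\,Ks):0\le s\le Q^L,\ \pi\in V^L\,\bigr\}.$$

**Claim 2.** *(i) For all $s,s',\pi$, we have $\|x(s,\pi)-x(s',\pi)\|_1=|s-s'|$.*

*(ii) Suppose that $\pi,\pi'$ first differ in position $j$, with $\pi_j=u$ and $\pi'_j=v$. Then for every $s$,*
$$\Bigl|\ \|x(s,\pi)-x(s,\pi')\|_1-\sum_{\theta=s-r_j}^{s-1}\delta_{t_j(\theta)}(u,v)\ \Bigr|\le\kappa r_j .$$

*Proof.* For fixed $\theta$ and $\pi$, the $L$ bits in the definition of $W_\pi$ are independent and fair. So the law of $W_\pi-\theta$ does not depend on $\theta$, and
$$\sum_\theta\Pr_\omega[W_\pi(\theta,\omega)=i]=1\qquad\text{for every integer }i. \tag{2}$$
This proves (i).

For (ii), drop the terms with index greater than $j$ from $W_\pi$ and $W_{\pi'}$. This lowers each switching time by at most $\sum_{i>j}r_i\le2r_j/Q$. Identity (2) also holds for the truncated times, so each of the two points moves by at most $2r_j/Q$.

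The truncated times are $\theta+S+r_jp_{t,u}(\omega_j)$ and $\theta+S+r_jp_{t,v}(\omega_j)$. Here $t=t_j(\theta)$, and $S$ is the common sum of the first $j-1$ terms. Exactly one of these times is less than $s$ if and only if the two bits differ and $s-r_j\le\theta+S<s$.

The variable $S$ is independent of $\omega_j$, and its law does not depend on $\theta$. It is a multiple of $Tr_j$, so $t_j(\theta+S)=t_j(\theta)$. Summing over $\theta$ shows that the truncated points are at distance exactly $\sum_{\theta=s-r_j}^{s-1}\delta_{t_j(\theta)}(u,v)$. □

### 3.2. Low Dimension Forces a Common Cross-Section

The next two lemmas relate low-dimensional embeddings of $X$ to $\ell_1$ metrics on $V$ lying between $\delta^+/D$ and $\delta^-$.

**Lemma 3.3.** *Suppose that $(K+1)/(K-1)\le D$ and that $o:V\to\ell_1^k$ satisfies*
$$\delta^+(u,v)/D+2\kappa\le\|o(u)-o(v)\|_1\le\delta^-(u,v)-2\kappa\qquad(u\ne v).$$
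*Then $\dim_D(X)\le k+1$.*

*Proof.* Map the point indexed by $(s,\pi)$ to $\bigl((K-1)s,\ \sum_jr_jo(\pi_j)\bigr)$. Distances within one path are multiplied by $(K-1)/(K+1)$.

Now let $\pi,\pi'$ first differ in position $j$, with entries $u,v$, and put $w=|s-s'|$. By Claim 2, the original distance lies between
$$(K-1)w+(\delta^-(u,v)-\kappa)r_j\quad\text{and}\quad(K+1)w+(\delta^+(u,v)+\kappa)r_j .$$
The set $o(V)$ has diameter at most $1$. So the new distance is within $\kappa r_j$ of $(K-1)w+r_j\|o(u)-o(v)\|_1$. The hypotheses now give both distortion inequalities. □

**Lemma 3.4.** *Suppose that $X$ embeds into $\ell_1^d$ with distortion at most $D$, and let $\mu$ be a probability distribution on $V$. There are maps $o:V\to\ell_1^d$ and $z:V\to[0,\infty)$ such that, for all $u\neq v$,*
$$\delta^+(u,v)/D-z(u)-z(v)\le\|o(u)-o(v)\|_1\le\delta^-(u,v)+z(u)+z(v),$$
*and*
$$\mathbb E_\mu z\le\frac{4T}Q+(K+1)\sqrt{\frac{2Q^3\ln(d+1)}L}.$$

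*Proof.* Let $g_\pi$ be the image of path $\pi$. It is $(K+1)$-Lipschitz. For a dyadic interval $J$ of length $Qr_j$, compare $g_\pi$ with the affine function that agrees with it at the endpoints of $J$. Let $r_j\,y(\pi,j,J)$ be the largest distance between the two at a multiple of $r_j$ in $J$.

Refine the affine interpolation by inserting midpoints, one level at a time. Inserting the midpoint of $I$ changes the interpolation by at most $|I|\beta_{g_\pi}(I)/2$. This is at most $|J|/2$ times the average bend over the dyadic subintervals of $J$ of length $|I|$. Hence
$$y(\pi,j,J)\le\frac Q2\sum_{r_j<2^i\le Qr_j}\ \operatorname*{avg}_{I\subset J,\ |I|=2^i}\beta_{g_\pi}(I).$$
The sum has $\log_2Q$ terms, and different values of $j$ use different lengths. By Cauchy–Schwarz and Lemma 1.1,
$$\sum_{j=1}^L\operatorname*{avg}_Jy(\pi,j,J)^2\le2Q^3(K+1)^2\ln(d+1).$$

Average this over $\pi\sim\mu^L$. We can then fix $j$, $J$, and all entries of $\pi$ other than the $j$th, so that the resulting function $y(u)$ of the $j$th entry satisfies
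$$\mathbb E_\mu y\le(K+1)\sqrt{2Q^3\ln(d+1)/L}.$$
Write $g_u$ for the corresponding paths, $r=r_j$, and $s_0$ for the left endpoint of $J$. Set
$$o(u)=g_u(s_0)/r,\qquad z(u)=y(u)+4T/Q .$$

Fix $u\ne v$ and $0\le t<T$, and let $s=s_0+(t+1)r$. By Claim 2(ii), $g_u-g_v$ has norm at most $2r$ at both endpoints of $J$. Its affine interpolation therefore changes by at most $4Tr/Q$ between $s_0$ and $s$. It follows that
$$\Bigl\|\frac{g_u(s)-g_v(s)}r-\bigl(o(u)-o(v)\bigr)\Bigr\|_1\le y(u)+y(v)+\frac{4T}Q .$$
By Claim 2(ii) again, $\|g_u(s)-g_v(s)\|_1/r$ lies between $\delta_t(u,v)/D-\kappa$ and $\delta_t(u,v)+\kappa$. Since $\kappa\le4T/Q$ and $t$ was arbitrary, the lemma follows. □

### 3.3. Proof of Theorem 3.1

*The graph problem.* We use the following form of the PCP theorem (see Petrank [1994], and Feige et al. [2002] for bounded degree). There are a constant $\varepsilon_0>0$ and a polynomial-time reduction from 3SAT to bounded-degree graphs $G$ without isolated vertices. Satisfiable formulas give 3-colorable graphs. For unsatisfiable formulas, every 3-coloring leaves at least an $\varepsilon_0$ fraction of the edges monochromatic.

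Let $H$ be the Cartesian product of $G$ with a triangle. If $G$ is 3-colorable, so is $H$. Independent sets of $H$ correspond to proper partial 3-colorings of $G$. In the unsatisfiable case such a coloring must omit a constant fraction of the vertices, because the degree is bounded.

Thus there are absolute constants $\Delta$ and $0<\varepsilon<1/3$ with the following property. The graph $H$ has $N=M^{O(1)}$ vertices and maximum degree at most $\Delta$. It is 3-colorable in the satisfiable case, and otherwise all its independent sets have size at most $(1/3-\varepsilon)N$.

*Parameters.* We choose the following constants, in order.

1. Positive integers $\lambda\ge4/(\sqrt D-1)$ and $K\ge(D+1)/(D-1)$, and the number $\xi=\varepsilon/(\Delta+2)$.
2. A dyadic rational $D_1$ and a real $D'$ with $\sqrt D\le D_1<D<D'$ and $(\lambda+1)(1-D_1/D')\le\xi/6$.
3. A power of two $T\ge2\Delta+1$.
4. A sufficiently small power $\zeta$ of $1/2$, and $Q=T/\zeta^2$.

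Below, the constants in $O(\zeta)$ and $O(\zeta^2)$ depend only on $D$.

*The cross-sections.* Let $V$ consist of the vertices of $H$ and two more points $a,b$. The letters $x,y$ now denote distinct vertices of $H$. Define
$$\nu(a,b)=3,\quad\nu(a,x)=\lambda+1,\quad\nu(b,x)=\lambda+2,\quad
\nu(x,y)=\begin{cases}2\lambda+2&\text{if }xy\text{ is an edge,}\\2\lambda&\text{otherwise.}\end{cases}$$
Let $\nu^+$ agree with $\nu$, except that $\nu^+(x,y)=2\lambda+2$ for all $x,y$.

The *star* with weights $w\ge0$ is the metric $w(u)+w(v)$ for $u\neq v$. Partition the edges of $H$ greedily into $T-2$ matchings, some possibly empty. We use the following $T$ metrics on $V$.

* The star with $w(a)=0$, $w(b)=3$ and $w(x)=\lambda+1$.
* The star with $w(a)=3$, $w(b)=0$ and $w(x)=\lambda+2$.
* For each matching, $D_1$ times the sum of two metrics. The first equals $4$ on matched pairs and $2$ on all other pairs. The second is the star with $w(a)=0$, $w(b)=1$ and $w(x)=\lambda-1$.

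The first two metrics are at least $\nu^+$, and their pointwise minimum is $\nu^+$. They equal $\nu$ on the pair $ab$. On every other pair they exceed $\nu$ by at most $4\le(D_1-1)\lambda\le(D_1-1)\nu$. A metric of the third kind equals $D_1\nu$, except on edges outside its matching, where it equals $2\lambda D_1$. It is also at least $\nu^+$, since $2\lambda D_1\ge2\lambda+2$. Hence the minimum of all $T$ metrics is $\nu^+$ and their maximum is $D_1\nu$.

We now realize $\zeta$ times each of these metrics, up to an error $O(\zeta^2)$, as the disagreement probabilities of random bits.

* For a star, take pairwise independent bits with means $\zeta w(u)$.
* For $D_1$ times the metric with values $2$ and $4$, assign pairwise independent fair bits to the matched pairs, the unmatched vertices of $H$, and $b$. Give the two ends of a matched pair its bit and the complement, and give $a$ the bit $0$. Multiply all these bits by one independent bit of mean $4D_1\zeta$.
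* For a sum of two metrics, take the exclusive or of independent realizations.

Finally, add one independent fair bit modulo $2$ to all the bits. This makes every mean $1/2$ and does not affect disagreements.

All of this can be done on a uniform sample space of size $O(N^5)$. Indeed, let $q=O(N)$ be a power of two that is at least $|V|$ and clears all the denominators. The values of a random affine function on $\mathbb F_q$ are uniform and pairwise independent, so $\Omega=\mathbb F_q^5\times\{0,1\}$ suffices. We obtain
$$\delta^-=\zeta\nu^++O(\zeta^2),\qquad\delta^+=\zeta D_1\nu+O(\zeta^2),\qquad\kappa=O(\zeta^2). \tag{3}$$

Let $X$ be the set of Section 3.1. For small $\zeta$ we have $\delta^->\kappa$, so its $(Q^L+1)(N+2)^L$ points are distinct. It can be written down in time $M^{O(L)}$.

*The satisfiable case.* Let $\chi$ be a proper 3-coloring of $H$. There are unit vectors $w_x\in\ell_1^k$, with $k=O_\zeta(\log N)$, whose pairwise distances are at least $2-2\zeta$. To obtain them, take random words of length $O(\zeta^{-1}\log N)$ over an alphabet of size $2/\zeta$. By the Chernoff bound, with positive probability every two words agree in at most a $\zeta$ fraction of positions. Replace each letter by its indicator vector and normalize.

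Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, and define $o_0:V\to\ell_1^{3+k}$ by
$$o_0(a)=0,\qquad o_0(b)=(e_1+e_2+e_3,\ 0),\qquad o_0(x)=(e_{\chi(x)},\ \lambda w_x).$$
Its distances lie between $(1-\zeta)\nu$ and $\nu^+$. Put $\alpha=(1+D_1/D)/2$, so that $D_1/D<\alpha<1$. By (3) and $\nu\ge2$, the map $o=\alpha\zeta o_0$ satisfies the hypothesis of Lemma 3.3 when $\zeta$ is small enough. Therefore $\dim_D(X)\le k+4=O(\log M)$.

*The unsatisfiable case.* Choose $c>0$ with $(K+1)\sqrt{2Q^3c}\le\zeta^2$. Suppose, for a contradiction, that $\dim_{D'}(X)\le2^{cL}-1$. Let $\mu$ give mass $1/3$ to each of $a$ and $b$, and spread the rest uniformly over $H$. Lemma 3.4, applied with distortion $D'$, gives $o$ and $z$ with $\mathbb E_\mu z\le5\zeta^2$.

Put $\sigma(u,v)=\|o(u)-o(v)\|_1/\zeta$. On the pairs $ab$, $ax$, $bx$ and on the edges of $H$, we have $\nu^+=\nu\le2\lambda+2$. For these pairs, (3) and the choice of $D'$ give
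$$|\sigma(u,v)-\nu(u,v)|\le z_u+z_v,\qquad\text{where }z_u=z(u)/\zeta+\xi/6+O(\zeta).$$
For small $\zeta$, the $\mu$-average of $z_u$ is at most $\xi/3$. So $z_a$, $z_b$ and the average of $z_x$ over $H$ are each at most $\xi$.

Since $\sigma$ is an $\ell_1$ metric, there are sets $S_u$ in a finite measure space, with measure $m$, such that $\sigma(u,v)=m(S_u\triangle S_v)$ [Deza and Laurent 1997]. Replacing each $S_u$ by $S_u\triangle S_a$, we may assume that $S_a=\emptyset$. Then
$$2m(S_u\cap S_v)=\sigma(a,u)+\sigma(a,v)-\sigma(u,v).$$
Consequently, for every vertex $x$ and every edge $xy$,
$$m(S_b)\le3+2\xi,\qquad m(S_x\cap S_b)\ge1-z_a-z_b-z_x,\qquad m(S_x\cap S_y)\le z_a+z_x+z_y .$$

For $\omega\in S_b$, let $U_\omega=\{x:\omega\in S_x\}$. Deleting one endpoint of each edge inside $U_\omega$ leaves an independent set, so
$$|U_\omega|-\#\{\text{edges inside }U_\omega\}\le(1/3-\varepsilon)N .$$
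Integrating over $S_b$ and dividing by $N$ gives
$$1-3\xi-\tfrac32\Delta\xi\le(1/3-\varepsilon)(3+2\xi)\le1-3\varepsilon+\xi .$$
Thus $3\varepsilon\le(4+\tfrac32\Delta)\xi\le2\varepsilon$, a contradiction. This proves Theorem 3.1. □

## 4. Conclusions

The dimension that a subset of $\ell_1$ requires can drop from polynomial to two at any prescribed distortion $D_0>1$. A good embedding at one distortion therefore gives no subpolynomial bound on the dimension at a slightly smaller one.

Three questions remain.

* Can the plane in Theorem 2.1 be replaced by the line? Our construction needs a second direction to keep the paths apart.
* Does Corollary 3.2 hold with $D'/D$ an arbitrarily large constant, or with a polynomial gap in dimension? We lose a factor $\log\log n$ in the exponent because every scale multiplies the number of paths by $|V|$.
* Can the worst-case bound $n^{\Omega(1/D^2)}$ be raised to $n^{\Omega(1/D)}$ for fixed $D$? This question of Brinkman and Charikar is not settled here.
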